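# Estimating variances in linear mixed models by non-negative least squares and maximum likelihood: exact conditions for equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hančová, Vozáriková, Gajdoš and Hanč proved that non-negative least squares estimators of variances equal (residual) maximum likelihood estimators almost surely in Gaussian orthogonal finite discrete spectrum linear regression models (FDSLRMs). We give a necessary and sufficient condition for the residual version of this equivalence in every linear mixed model with finitely many non-negative variance components, observed once. For an identifiable model with white noise, the component matrices must become, after removal of the trend, multiples of orthogonal projectors that are pairwise nested or orthogonal. Their commutativity is derived, not assumed. The general condition is that the cone of covariance matrices contains the upper spectral projectors of its elements. It is sufficient for all closed convex cones, and necessary for all of them under enough replication. We also obtain the criterion for ordinary maximum likelihood under the usual rank condition. In an FDSLRM, the estimators differ almost surely on the event that two non-orthogonal components receive positive least squares estimates.

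## 1 Introduction

Prediction in a regression model with random components requires estimates of its variances. Likelihood estimates are usually preferred, but they solve a non-convex problem. Least squares estimates with non-negativity constraints solve a convex quadratic problem. It is therefore useful to know exactly when the two coincide.

The question arises in time series kriging with the *finite discrete spectrum linear regression model* (FDSLRM)

$$X(t)=\sum_{i=1}^k\beta_if_i(t)+\sum_{j=1}^lY_jv_j(t)+w(t).$$

Here $f_i,v_j$ are known functions, the $Y_j$ are uncorrelated centered amplitudes with variances $\nu_j\ge0$, and $w$ is white noise with variance $\nu_0$, uncorrelated with the $Y_j$. An observation at $n$ time points has mean $F\beta$ and covariance matrix

$$\Sigma=\nu_0I_n+VDV',\qquad D=\operatorname{diag}\{\nu_1,\dots,\nu_l\},\qquad V=(v_1,\dots,v_l). \tag{1.1}$$

The standard identifiability condition is

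$$\operatorname{rank}(F\;V)=k+l<n. \tag{1.2}$$

The model is *orthogonal* if $F'V=0$ and $V'V$ is diagonal.

For Gaussian orthogonal FDSLRMs, Hančová et al. [5, Theorem 2] proved two almost sure identities. The non-negative double ordinary least squares estimator (NN-DOOLSE) equals the maximum likelihood estimator (MLE), and its modified version (NN-MDOOLSE) equals the residual maximum likelihood estimator (REMLE). Štulajter and Witkovský [10] had treated estimates in the interior of the parameter space.

Our goal is to replace this sufficient condition by an exact one, in a much larger class of models. The main result, Theorem 2, settles the residual identity for arbitrary trends and arbitrary positive semidefinite component matrices. Theorem 3 settles the ordinary identity under (1.2).

Section 2 formulates the estimators and discusses earlier work. Section 3 introduces the condition and proves its sufficiency. Section 4 contains the characterizations and their consequences for FDSLRMs. Examples follow in Section 5 and conclusions in Section 6. The longer proofs and a list of acronyms are in the Appendix.

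We write $\mathscr L(A)$ for the column space of $A$ and $M_A$ for the orthogonal projector onto $\mathscr L(A)^\perp$. Symmetric matrices carry the Löwner order $\preceq$, the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and its norm. All projectors are orthogonal.

## 2 Theoretical bases for comparing the estimators

A *covariance cone* of order $m$ is a closed convex cone $\mathcal C$ of positive semidefinite $m\times m$ matrices whose set $\mathcal C_{++}$ of positive definite elements is nonempty. It is *polyhedral* if

$$\mathcal C=\{\nu_0A_0+\dots+\nu_lA_l:\ \nu_j\ge0\} \tag{2.1}$$

for some nonzero $A_j\succeq0$. Thus polyhedral cones are the variance component models.

The nearest point $\Pi_{\mathcal C}(S)$ of $\mathcal C$ to a symmetric matrix $S$ depends continuously on $S$. It is the unique $\Sigma\in\mathcal C$ satisfying

$$\langle S-\Sigma,A\rangle\le0\quad(A\in\mathcal C),\qquad \langle S-\Sigma,\Sigma\rangle=0. \tag{2.2}$$

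In particular,

$$A\in\mathcal C,\quad\Sigma-A\in\mathcal C\quad\Longrightarrow\quad\langle S-\Sigma,A\rangle=0. \tag{2.3}$$

The Gaussian likelihood criterion, to be minimized, is

$$\ell_S(B)=\ln\det B+\langle S,B^{-1}\rangle,\qquad B\succ0.$$

Its gradient is $-B^{-1}(S-B)B^{-1}$.

Consider a linear mixed model (LMM) $X\sim\mathcal N_n(F\beta,\Sigma)$ with $\Sigma\in\mathcal C_{++}$ and $\operatorname{rank}F=k<n$. Choose $K$ with $K'K=I_{n-k}$ and $KK'=M_F$. For a realization $x$, put $e=M_Fx$ and $z=K'x$. We assume that the *residual cone* $\mathcal C^F=K'\mathcal CK$ is closed, which is automatic for polyhedral $\mathcal C$. The estimators solve the following problems.

| estimator | minimize | subject to |
|---|---|---|
| NN-DOOLSE | $\Vert ee'-\Sigma\Vert^2$ | $\Sigma\in\mathcal C$ |
| MLE | $\ln\det\Sigma+z'(K'\Sigma K)^{-1}z$ | $\Sigma\in\mathcal C_{++}$ |
| NN-MDOOLSE | $\Vert zz'-B\Vert^2$ | $B\in\mathcal C^F$ |
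| REMLE | $\ell_{zz'}(B)$ | $B\in\mathcal C^F_{++}$ |

For (1.1) these are the estimators of [5]. The second row uses the standard identity

$$\min_\beta\,(x-F\beta)'\Sigma^{-1}(x-F\beta)=z'(K'\Sigma K)^{-1}z.$$

We say that a least squares estimate *equals* the corresponding likelihood estimate if its fitted matrix is positive definite and is a global solution of the likelihood problem. Uniqueness is not assumed. The almost sure identity NN-MDOOLSE = REMLE then means that $\mathcal C^F$ has the following property of a covariance cone $\mathcal C$ of order $m$.

> **(E)** For Lebesgue almost every $z\in\mathbb R^m$, the matrix $\Sigma(z)=\Pi_{\mathcal C}(zz')$ is positive definite and minimizes $\ell_{zz'}$ on $\mathcal C_{++}$.

Besides [5, 10], two lines of earlier work are close to ours. The first concerns linear covariance models without sign constraints. There, explicit likelihood estimates are tied to *quadratic subspaces*, or Jordan algebras, which are linear spaces of symmetric matrices closed under squaring. See Seely [9], Szatrowski [11] and Jensen [6], and, for other loss functions, Forbes and Lauritzen [4] and Zwiernik [13, Section 8]. That condition does not suffice once non-negativity is imposed (Section 5).

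The second line concerns order restrictions. Thompson [12] computed constrained REMLEs by pooling mean squares whose expectations form a tree. Generalized isotonic regression [2, 8] shows that order-restricted least squares also solves the likelihood problem for independent mean squares. This gives sufficiency in the commutative case, and Section 3 adapts its argument to non-commuting matrices. Németh and Németh [7] study isotonic regression cones through a different property, order preservation by the projection.

Our main contribution is necessity. The difficulty is that a single observation tests the equivalence only on matrices $zz'$ of rank one.

## 3 Isotonic covariance cones

### 3.1 Definition and least squares properties

Let $[A\ge t]$ denote the projector onto the sum of the eigenspaces of $A$ with eigenvalues at least $t$. We call a covariance cone *isotonic* if

$$[A\ge t]\in\mathcal C\qquad\text{for all }A\in\mathcal C,\ t\in\mathbb R.$$

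Such a cone contains $I$. If $A\in\mathcal C$ has distinct eigenvalues $\lambda_1>\dots>\lambda_s$, then

$$f(A)=f(\lambda_s)I+\sum_{i<s}\big(f(\lambda_i)-f(\lambda_{i+1})\big)[A\ge\lambda_i]. \tag{3.1}$$

Hence $f(A)\in\mathcal C$ whenever $f$ is non-negative and nondecreasing on the spectrum of $A$.

Cones stable under nondecreasing functions were studied in noncommutative geometry by Besnard [3], under the name of (pre-)isocones. Our definition is the version of his for real positive semidefinite matrices.

**Lemma 1 (residuals of the projection).** *Let $\mathcal C$ be isotonic, $S\succeq0$ and $\Sigma=\Pi_{\mathcal C}(S)$. Then $\langle S-\Sigma,f(\Sigma)\rangle=0$ for every function $f$ on the spectrum of $\Sigma$. Moreover, $\mathscr L(S)\subseteq\mathscr L(\Sigma)$.*

*Proof.* Put $R=S-\Sigma$, and let $\lambda_1>\dots>\lambda_s\ge0$ be the eigenvalues of $\Sigma$. Formula (3.1) for the identity function, together with (2.3), gives $\langle R,[\Sigma\ge\lambda_i]\rangle=0$ whenever $\lambda_i>0$. If $\lambda_s=0$ and $Q$ projects onto $\ker\Sigma$, then

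$$0\ge\langle R,I\rangle=\langle R,Q\rangle=\langle S,Q\rangle\ge0.$$

So $R$ is orthogonal to every eigenprojector of $\Sigma$, and $S$ vanishes on $\ker\Sigma$. ∎

### 3.2 Likelihood properties

**Theorem 1 (sufficiency for every realization).** *Let $\mathcal C$ be isotonic, $S\succeq0$ and $\Sigma=\Pi_{\mathcal C}(S)$.*

1. *If $\Sigma\succ0$, it is the unique minimizer of $\ell_S$ on $\mathcal C_{++}$.*
2. *If $\Sigma$ is singular, $\ell_S$ is unbounded below on $\mathcal C_{++}$.*

*Proof.* Let $R=S-\Sigma$ and $B\in\mathcal C_{++}$. By (3.1), $cI-B^{-1}\in\mathcal C$ for large $c$. Since $\operatorname{tr}R=0$ by Lemma 1, (2.2) gives $\langle R,B^{-1}\rangle\ge0$. If $\Sigma\succ0$, then also $\langle R,\Sigma^{-1}\rangle=0$. Therefore

$$\ell_S(B)-\ell_S(\Sigma)\ge\operatorname{tr}(B^{-1}\Sigma)-\ln\det(B^{-1}\Sigma)-m,$$

and the right side is positive unless $B=\Sigma$.

If $\Sigma$ is singular, Lemma 1 gives $\ell_S(\Sigma+\varepsilon I)=\ell_\Sigma(\Sigma+\varepsilon I)$, which tends to $-\infty$ as $\varepsilon\downarrow0$. ∎

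Thus, if $\mathcal C^F$ is isotonic, REMLE exists exactly when NN-MDOOLSE is positive definite, and the two then agree. The same holds for MLE and NN-DOOLSE if $\mathcal C$ is isotonic and its elements map $\mathscr L(F)$ into itself, because the MLE criterion is then $\ell_{ee'}$.

## 4 Equivalence between least squares and maximum likelihood

### 4.1 General case of the LMM

#### Residual maximum likelihood – REMLE

The key step shows that one observation already forces the variance components to commute. The proof examines the estimate near points where the likelihood is unbounded.

**Proposition 1 (equivalence forces commutativity).** *If a polyhedral covariance cone has property (E), all its elements commute.*

*Proof.* See the Appendix.

We call $\mathcal C$ *separated* if it lies in a quadratic subspace $\mathcal J\ni I$ that has a *separating vector*, meaning a vector $z_0$ with $Az_0\ne0$ for all nonzero $A\in\mathcal J$.

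Every commutative cone is separated: take for $\mathcal J$ the diagonal matrices in a common eigenbasis. The cone $I_N\otimes\mathcal C_1$ of $N$ independent replications is also separated, for any covariance cone $\mathcal C_1$ of order $p\le N$. In that case take $\mathcal J=\{I_N\otimes A:A=A'\}$ and a vector whose $N$ blocks span $\mathbb R^p$.

**Proposition 2 (necessity for separated cones).** *A separated covariance cone with property (E) is isotonic.*

*Proof.* See the Appendix.

These propositions lead to the main result.

**Theorem 2 (characterization of the equivalence).** *Let $\mathcal C$ be a covariance cone that is polyhedral or separated. The following are equivalent.*

1. *$\mathcal C$ has property (E).*
2. *$\mathcal C$ is isotonic.*

*For polyhedral $\mathcal C$, they are also equivalent to:*

3. *There are nonzero mutually orthogonal projectors $E_1,\dots,E_s$ with sum $I$, and a partial order $\trianglelefteq$ on $\{1,\dots,s\}$, such that*
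$$\mathcal C=\Big\{\sum_i\theta_iE_i:\ \theta_i\ge0,\ \ \theta_i\le\theta_j\text{ whenever }i\trianglelefteq j\Big\}.$$

*If the generators in (2.1) are linearly independent and $A_0=I$, they are also equivalent to:*

4. *Every $A_j$ is a positive multiple of a projector, and any two of the spaces $\mathscr L(A_j)$ are nested or orthogonal.*

*In particular, in any Gaussian LMM with covariance cone (2.1) and any trend, NN-MDOOLSE equals REMLE almost surely if and only if the cone generated by the matrices $K'A_jK$ has the form (3).*

*Proof.* See the Appendix.

*Remark 1.* The theorem also covers weighted least squares. Fix $\Omega\succ0$ and minimize $\|\Omega^{-1/2}(zz'-B)\Omega^{-1/2}\|$ over a polyhedral cone $\mathcal C$. The likelihood problem is equivariant under linear transformations, so this estimator solves it almost surely if and only if $\Omega^{-1/2}\mathcal C\,\Omega^{-1/2}$ is isotonic.

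By (3.1), extreme rays of isotonic cones are spanned by projectors. For linearly independent generators with $A_0=I$, this forces $\Omega$ to be a multiple of $I$. Hence no fixed reweighting restores the equivalence when (4) fails.

#### Maximum likelihood – MLE

For ordinary maximum likelihood, the position of the trend imposes a further restriction.

**Theorem 3 (equivalence between NN-DOOLSE and MLE).** *Assume (1.2) with $l\ge1$. Let $\mathcal D$ be any polyhedral covariance cone of order $l$, and let*

$$\mathcal C=\{\nu_0I_n+VDV':\ \nu_0\ge0,\ D\in\mathcal D\}.$$

*Then NN-DOOLSE equals MLE almost surely if and only if $F'V=0$ and $\mathcal C$ is isotonic.*

*Proof.* See the Appendix.

*Remark 2.* Some rank condition is needed. If $\mathscr L(V)\subseteq\mathscr L(F)$ and $e\neq0$, both methods return $\Sigma=\|e\|^2I_n/n$, whatever $\mathcal D$ is.

### 4.2 Gaussian FDSLRM

Assume (1.1) and (1.2), and put $u_j=M_Fv_j$. The generators of $\mathcal C$ are linearly independent, as are those of $\mathcal C^F$. Apart from the identity they have distinct one-dimensional ranges, which cannot be nested. Theorems 2 and 3 therefore give the following.

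**Corollary 1 (exact conditions in an FDSLRM).**

1. *NN-MDOOLSE equals REMLE almost surely if and only if $V'M_FV$ is diagonal.*
2. *NN-DOOLSE equals MLE almost surely if and only if the FDSLRM is orthogonal.*

So the hypothesis of [5] is necessary for MLE and can be weakened for REMLE. When the conditions fail, we can also locate the disagreement.

**Theorem 4 (almost sure disagreement).** *Let $\tilde\nu$ be NN-MDOOLSE and let $\mathcal A=\{j\ge1:\tilde\nu_j>0\}$. For almost every $x$ the following holds. If $\tilde\nu_0>0$ and the derivatives of the REMLE criterion in $\nu_j$, $j\in\mathcal A$, vanish at $\tilde\nu$, then $u_i'u_j=0$ for all distinct $i,j\in\mathcal A$.*

*The same holds for NN-DOOLSE and the MLE criterion, with the additional conclusion that $F'v_j=0$ for all $j\in\mathcal A$.*

*Proof.* See the Appendix.

Thus, if $u_i'u_j\neq0$ for some $i\ne j$, then on the event $\tilde\nu_i\tilde\nu_j>0$ the least squares estimate is almost surely not even a local maximizer of the likelihood.

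*Remark 3.* Under the respective conditions of Corollary 1 the estimates are explicit. Let $n^*=n$ for MLE and $n^*=n-k$ for REMLE. Put $s_j=(u_j'e)^2/\|u_j\|^2$, and order these values as $s_{(1)}\ge\dots\ge s_{(l)}$. Then

$$\tilde\nu_0=\min_{0\le p\le l}\frac{\|e\|^2-s_{(1)}-\dots-s_{(p)}}{n^*-p},\qquad \tilde\nu_j=\frac{(s_j-\tilde\nu_0)_+}{\|u_j\|^2}. \tag{4.1}$$

Indeed, $\tilde\nu_0\ge0$ by Bessel's inequality, and $n^*\tilde\nu_0+\sum_j(s_j-\tilde\nu_0)_+=\|e\|^2$. So the residual matrix has trace zero. Its inner product with the $j$th rank-one projector is $\min(s_j-\tilde\nu_0,0)$, which verifies (2.2).

Formula (4.1) is Thompson's pooling rule [12] for a star-shaped tree. One sort replaces the search through up to $2^l$ linear systems in [5].

## 5 Application in examples

### 5.1 Three classes of models

#### Polynomial trend and an arbitrary frequency

Take time points symmetric about zero, a polynomial trend, and $v_1(t)=\cos\omega t$, $v_2(t)=\sin\omega t$, with any $\omega$ for which (1.2) holds. The projector $M_F$ commutes with time reversal, so $u_1$ is even and $u_2$ is odd. Hence $u_1'u_2=0$, and (4.1) gives REMLE even at non-Fourier frequencies. In contrast, NN-DOOLSE differs from MLE with positive probability unless $F'V=0$.

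#### Correlated amplitudes

Split $V$ into blocks $V_i$ with $V_i'M_FV_j=0$ for $i\ne j$. Let $D$ be block diagonal with unrestricted positive semidefinite blocks. The residual cone consists of the matrices $\nu_0I+\sum_iB_i$ with $\nu_0\ge0$, $B_i\succeq0$ and $\mathscr L(B_i)\subseteq\mathscr L(K'V_i)$.

Each upper spectral projector of such a matrix is either $I$ or a sum of projectors supported in these spaces. So the cone is isotonic and Theorem 1 applies, although the cone is in general neither polyhedral nor commutative. For instance, the sine and cosine amplitudes in an orthogonal FDSLRM may be correlated without losing the equivalence.

#### Balanced crossed designs

Consider a balanced random effects layout with replication, at least two levels per factor and a fixed general mean. With two factors, the residual generators are multiples of

$$I,\qquad P_A+P_B+P_{AB},\qquad P_A,\qquad P_B,$$

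where the $P$'s are the usual analysis of variance projectors. Condition (4) holds.

In the full three-factor model, the generators include multiples of $P_A+P_B+P_{AB}$ and $P_A+P_C+P_{AC}$. Their ranges are neither nested nor orthogonal. So NN-MDOOLSE differs from REMLE with positive probability, although the generators span a commutative quadratic subspace.

### 5.2 Sharpness of the assumptions

The hypothesis "polyhedral or separated" in Theorem 2 cannot be dropped. In order 4, let

$$\mathcal C_0=\{B\oplus aI_2:\ a\ge0,\ B\succeq aI_2\},\qquad Z=\operatorname{diag}\{6,6,2,1\},\qquad\mathcal C=\mathcal C_0+\mathbb R_+Z.$$

The cone $\mathcal C_0$ is isotonic. The covariance cone $\mathcal C$ is not, since $[Z\ge2]=\operatorname{diag}\{1,1,1,0\}\notin\mathcal C$. We show that $\mathcal C$ nevertheless has property (E).

Fix $z$ with $(z_3,z_4)\ne0$ and a unit vector $v\in\mathbb R^2$ orthogonal to $(z_1,z_2)'$. Let $\Sigma=B\oplus aI_2=\Pi_{\mathcal C_0}(zz')$ and $R=zz'-\Sigma$. By Lemma 1, $a>0$ and $\operatorname{tr}R=0$. By (2.2), the upper left $2\times2$ block $R_1$ of $R$ is negative semidefinite, so $\operatorname{tr}R_1\le v'R_1v\le-a$. Hence

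$$\langle R,Z\rangle=2\operatorname{tr}R+4\operatorname{tr}R_1-R_{44}\le-4a+a<0.$$

By (2.2), $\Sigma=\Pi_{\mathcal C}(zz')$.

An element of $\mathcal C\setminus\mathcal C_0$ has the form $G\oplus\operatorname{diag}\{\alpha+2\tau,\alpha+\tau\}$ with $\alpha\ge0$, $\tau>0$ and $G\succeq(\alpha+6\tau)I_2$. Put $b=\alpha+6\tau$ and $c=\alpha+2\tau$, and define

$$G_1^{-1}=G^{-1}+(c^{-1}-b^{-1})vv'.$$

Then $G_1\succeq cI_2$ and $\det G/\det G_1=1+(c^{-1}-b^{-1})v'Gv\ge b/c$. Replacing the given element by $G_1\oplus cI_2\in\mathcal C_0$ does not increase the quadratic term of $\ell_{zz'}$. It multiplies the determinant by at most

$$\frac{(\alpha+2\tau)^2}{(\alpha+6\tau)(\alpha+\tau)}<1.$$

Theorem 1 for $\mathcal C_0$ now shows that $\Sigma$ minimizes $\ell_{zz'}$ on all of $\mathcal C_{++}$.

## 6 Conclusions

In a variance component model, non-negative least squares reproduces residual maximum likelihood almost surely exactly when the residual model is an order restriction on the variances of fixed orthogonal strata. The orthogonal FDSLRM of [5] is the case of one noise stratum lying below $l$ incomparable one-dimensional strata. The spectral form of the condition also yields the equivalence for models with correlated random effects.

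Two cases are not characterized here. For cones that are neither polyhedral nor separated, the condition is sufficient but not always necessary. For ordinary maximum likelihood with a trend, we proved necessity only in the setting of Theorem 3.

## Appendix

#### Acronyms and abbreviations

| acronym | explanation |
|---|---|
| FDSLRM | finite discrete spectrum linear regression model |
| LMM | linear mixed model |
| NN-(M)DOOLSE | non-negative (modified) double ordinary least squares estimator |
| (RE)MLE | (residual) maximum likelihood estimator |

#### Elementary consequences of (E)

Suppose $\mathcal C$ has property (E). By continuity of $\Sigma(\cdot)$, the matrix $\Sigma(z)$ minimizes $\ell_{zz'}$ at *every* $z$ for which it is positive definite. At such a point, optimality along the ray through $\Sigma(z)$ gives $z'\Sigma(z)^{-1}z=m$. Using continuity again, we obtain for all $z$ and all $B\in\mathcal C_{++}$

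$$zz'\preceq m\,\Sigma(z), \tag{A.1}$$

$$\det\Sigma(z)\le\det B\cdot\exp(z'B^{-1}z). \tag{A.2}$$

#### Commutativity of the components

*Proof of Proposition 1.* We use induction on the order $m$. Put $T=\sum_jA_j\succ0$. Let $\mathcal R$ be the finite family of all sums of spaces $\mathscr L(A_j)$, including $\{0\}$. It contains the range of every element of $\mathcal C$.

Choose a generator $A_*$ of least rank $r$. Let $E=\mathscr L(A_*)$, let $P$ project onto $E$, and put

$$\mathcal C_E=\{A\in\mathcal C:\mathscr L(A)\subseteq E\}.$$

By minimality of $r$, every nonzero element of $\mathcal C_E$ has range exactly $E$.

*Step 1: the estimate near $E$.* Suppose $r<m$. Call $u\in E$ generic if it lies in no $W\in\mathcal R$ with $E\not\subseteq W$. Call $w\in E^\perp$ generic if it lies in no $W\in\mathcal R$ with $E\subseteq W\ne\mathbb R^m$. Generic vectors are dense in $E$ and $E^\perp$, respectively.

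Fix generic $u,w$, and write

$$z_\varepsilon=u+\varepsilon w,\qquad\Sigma_\varepsilon=\Sigma(z_\varepsilon)=\sum_j\nu_j(\varepsilon)A_j,$$

with any choice of coefficients $\nu_j(\varepsilon)\ge0$. There is $c>0$ such that, for all small $\varepsilon>0$ and all $W\in\mathcal R$,

$$\operatorname{dist}(z_\varepsilon,W)\ge c\ \text{ if }E\not\subseteq W,\qquad\operatorname{dist}(z_\varepsilon,W)\ge c\varepsilon\ \text{ if }W\ne\mathbb R^m.$$

For $\tau>0$, let $T_\tau$ be the sum of those $A_j$ with $\nu_j(\varepsilon)\ge\tau$. Pairing (A.1) with the projector onto $\mathscr L(T_\tau)^\perp$ gives

$$\operatorname{dist}(z_\varepsilon,\mathscr L(T_\tau))^2\le m\tau\operatorname{tr}T.$$

Fix $\tau_0>0$ with $m\tau_0\operatorname{tr}T<c^2$. Then $\mathscr L(T_{\tau_0})\supseteq E$ and $T_{\tau_0\varepsilon^2}\succ0$. We have $\Sigma_\varepsilon\succeq\tau T_\tau$, and only finitely many matrices $T_\tau$ can occur. So there is $c_1>0$, independent of $\varepsilon$, with

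$$\Sigma_\varepsilon\succeq c_1(P+\varepsilon^2I).$$

Put $H=P+\varepsilon^{-1}(I-P)$ and $\bar\Sigma_\varepsilon=H\Sigma_\varepsilon H$. Then $\bar\Sigma_\varepsilon\succeq c_1I$ and $Hz_\varepsilon=u+w$. For $B_\varepsilon=A_*+\varepsilon^2T\in\mathcal C_{++}$,

$$HB_\varepsilon H\longrightarrow A_*+(I-P)T(I-P)\succ0.$$

Therefore (A.2), with $B=B_\varepsilon$, shows that $\det\bar\Sigma_\varepsilon$ is bounded. As the eigenvalues of $\bar\Sigma_\varepsilon$ are at least $c_1$, the matrix itself is bounded.

It follows that $\langle\Sigma_\varepsilon,I-P\rangle=O(\varepsilon^2)$. Hence $\nu_j(\varepsilon)=O(\varepsilon^2)$ for every $A_j\notin\mathcal C_E$. Collecting the other terms in $G_\varepsilon$, we get

$$\Sigma_\varepsilon=G_\varepsilon+O(\varepsilon^2),\qquad G_\varepsilon\in\mathcal C_E,\qquad\Sigma_\varepsilon-G_\varepsilon\in\mathcal C. \tag{A.3}$$

*Step 2: $\mathcal C_E$ is the ray through $P$.* We first show that every nonzero $u\in E$ satisfies

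$$\Sigma(u)\in\mathcal C_E\setminus\{0\},\qquad u'\Sigma(u)^\dagger u=r, \tag{A.4}$$

where $\dagger$ denotes the inverse on $E$. By (A.1), $\Sigma(u)\ne0$. If $r=m$, then $\Sigma(u)\succ0$, and (A.4) is optimality along the ray.

Let $r<m$, and take $u,w$ generic. By (A.3), $G_\varepsilon\to\Sigma(u)\in\mathcal C_E$. The matrix $\Sigma_\varepsilon$ is positive definite, so it minimizes the likelihood criterion. Both directions $\pm G_\varepsilon$ are feasible, so the derivative along $G_\varepsilon$ vanishes. Since $HG_\varepsilon H=G_\varepsilon$, this reads

$$(u+w)'\bar\Sigma_\varepsilon^{-1}G_\varepsilon\bar\Sigma_\varepsilon^{-1}(u+w)=\operatorname{tr}(\bar\Sigma_\varepsilon^{-1}G_\varepsilon).$$

By (A.3), the off-diagonal blocks of $\bar\Sigma_\varepsilon$ with respect to $E\oplus E^\perp$ are $O(\varepsilon)$. Along a subsequence, $\bar\Sigma_\varepsilon$ therefore tends to a positive definite block diagonal matrix whose block on $E$ is $\Sigma(u)$. Passing to the limit gives (A.4) for generic $u$. Continuity extends it to all nonzero $u\in E$.

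Now maximize $u'Au$ over unit vectors $u\in E$ and matrices $A\in\mathcal C_E$ with $\|A\|=1$. Let $\lambda$ be the maximum and $(u,A)$ a maximizing pair, so that $Au=\lambda u$. For $B\in\mathcal C_E$ of unit norm and $s\ge0$,

$$\|uu'-sB\|^2\ge1-2s\lambda+s^2\ge1-\lambda^2,$$

with equality for $sB=\lambda A$. Since $\Sigma(u)\in\mathcal C_E$, we conclude that $\Sigma(u)=\lambda A$. Then (A.4) gives $\lambda^{-2}=r$.

Every element of $\mathcal C_E$ of unit norm thus has $r$ positive eigenvalues, each at most $r^{-1/2}$, whose squares sum to one. It must equal $P/\sqrt r$. Hence $\mathcal C_E=\mathbb R_+P$. This finishes the proof when $r=m$, and in particular when $m=1$.

*Step 3: $E$ is a common eigenspace.* Let $r<m$, and take $u,w$ generic. Now $G_\varepsilon=\gamma_\varepsilon P$, with $\gamma_\varepsilon>0$ for small $\varepsilon$. By (2.3) and (A.3), $\langle z_\varepsilon z_\varepsilon'-\Sigma_\varepsilon,P\rangle=0$. Thus $\gamma_\varepsilon=\|u\|^2/r+O(\varepsilon^2)$.

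For $A\in\mathcal C$, put $\alpha(A)=\operatorname{tr}(PA)/r$. The inequality in (2.2) becomes

$$u'Au+2\varepsilon\,u'Aw\le\alpha(A)\|u\|^2+O(\varepsilon^2). \tag{A.5}$$

Letting $\varepsilon\to0$ and using density gives $PAP\preceq\alpha(A)P$. The two sides have the same trace, so they are equal. Then (A.5) gives $u'Aw\le0$ for generic $u,w$, hence for all $u\in E$ and $w\in E^\perp$. Changing the sign of $w$ yields $u'Aw=0$. Therefore

$$A=\alpha(A)I_E\oplus\hat A\qquad(A\in\mathcal C).$$

*Step 4: induction.* The blocks $\hat A$ form a polyhedral covariance cone $\hat{\mathcal C}$ on $E^\perp$. Since $P\in\mathcal C$, each $\hat B\in\hat{\mathcal C}$ satisfies $aI_E\oplus\hat B\in\mathcal C$ for all large $a$.

Let $w\in E^\perp$ and $\hat\Sigma(w)=\Pi_{\hat{\mathcal C}}(ww')$. Choose $u\in E$ with $\|u\|^2=ra$. The projection of $(u+w)(u+w)'$ onto the larger cone $\mathbb RI_E\oplus\hat{\mathcal C}\supseteq\mathcal C$ is $aI_E\oplus\hat\Sigma(w)$. For large $a$ this matrix lies in $\mathcal C$, and so equals $\Sigma(u+w)$.

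By (A.1), $w\in\mathscr L(\hat\Sigma(w))$. Only finitely many ranges occur in $\hat{\mathcal C}$, so $\hat\Sigma(w)\succ0$ for almost every $w$. For such $w$ and any $\hat B\in\hat{\mathcal C}_{++}$, compare the likelihood criterion at $\Sigma(u+w)$ and at $aI_E\oplus\hat B$, with $a$ large. The terms on $E$ cancel, leaving $\ell_{ww'}(\hat\Sigma(w))\le\ell_{ww'}(\hat B)$.

Thus $\hat{\mathcal C}$ has property (E). Its elements commute by induction, and so do those of $\mathcal C$. ∎

#### Separated cones

*Proof of Proposition 2.* The space $\mathcal J$ contains $I$ and is closed under $A\circ B=(AB+BA)/2$. So it contains every function of each of its elements. It also contains $GAG=2G\circ(G\circ A)-G^2\circ A$ for $G,A\in\mathcal J$. The map $A\mapsto GAG$ is self-adjoint and preserves $\mathcal J$, so it commutes with the orthogonal projection $\Pi_{\mathcal J}$.

*Step 1: every positive definite $S\in\mathcal J$ is represented by one observation.* Let $z_0$ be separating and $S_0=\Pi_{\mathcal J}(z_0z_0')$. An eigenvalue $\lambda$ of $S_0$ with eigenprojector $Q$ satisfies $\lambda\operatorname{tr}Q=\|Qz_0\|^2>0$. Hence $S_0\succ0$, and $z=S^{1/2}S_0^{-1/2}z_0$ satisfies $\Pi_{\mathcal J}(zz')=S$.

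For this $z$ we have $\Sigma(z)=\Pi_{\mathcal C}(S)$ and $\ell_{zz'}=\ell_S$ on $\mathcal C_{++}$. Consequently $\Pi_{\mathcal C}(S)$ minimizes $\ell_S$ whenever it is positive definite.

*Step 2: residuals are orthogonal to eigenprojectors.* Fix $\Sigma\in\mathcal C_{++}$ and put

$$\mathcal N=\{R\in\mathcal J:\ \langle R,\Sigma\rangle=0,\ \langle R,A\rangle\le0\text{ for all }A\in\mathcal C\}.$$

For $R\in\mathcal N$ and small $t>0$, the matrix $S=\Sigma+tR$ is positive definite and projects to $\Sigma$. By Step 1, $\Sigma$ minimizes $\ell_S$. The first-order conditions give $\Sigma^{-1}R\Sigma^{-1}\in\mathcal N$.

Iterating, we obtain $\langle R,\Sigma^{1-2p}\rangle=0$ for $p=0,1,2,\dots$. If $\Sigma=\sum_i\lambda_iQ_i$ is the spectral decomposition, this is the Vandermonde system

$$\sum_i\lambda_i\langle R,Q_i\rangle(\lambda_i^{-2})^p=0.$$

Thus $\langle R,Q_i\rangle=0$ for all $i$. Applying this to $\Sigma=\Sigma(z)$ and $R=\Pi_{\mathcal J}(zz')-\Sigma(z)$ gives

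$$\big\langle\Pi_{\mathcal J}(zz')-\Sigma(z),\ \varphi(\Sigma(z))\big\rangle=0 \tag{A.6}$$

for almost every $z$ and every continuous $\varphi:\mathbb R\to\mathbb R$. By continuity, (A.6) holds for all $z$.

*Step 3: upper projectors belong to the cone.* Let $A\in\mathcal C$, $t\in\mathbb R$ and $\delta>0$. The matrix $S=[A\ge t]+\delta(A+I)\in\mathcal J$ is positive definite and is a strictly increasing function of $A$. Choose a continuous strictly increasing $\varphi$ with $\varphi(S)=A$, and put $\Sigma=\Pi_{\mathcal C}(S)$. By Step 1, (A.6) and (2.2),

$$\langle S-\Sigma,\varphi(S)-\varphi(\Sigma)\rangle=\langle S-\Sigma,A\rangle\le0.$$

Take orthonormal eigenbases with $Sa_i=s_ia_i$ and $\Sigma b_j=\sigma_jb_j$. The left side equals

$$\sum_{i,j}(s_i-\sigma_j)\big(\varphi(s_i)-\varphi(\sigma_j)\big)(a_i'b_j)^2.$$

All terms are non-negative, so $s_i=\sigma_j$ whenever $a_i'b_j\ne0$. Hence $S=\Sigma\in\mathcal C$. Letting $\delta\downarrow0$ gives $[A\ge t]\in\mathcal C$. ∎

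#### The characterization

*Proof of Theorem 2.*

$(1)\Rightarrow(2)$. By Proposition 1, a polyhedral cone with property (E) is commutative, hence separated. So Proposition 2 applies in both cases.

$(2)\Rightarrow(1)$. By Theorem 1, it suffices to show that $\Sigma(z)\succ0$ almost everywhere. Lemma 1 gives $z\in\mathscr L(\Sigma(z))$. For a polyhedral cone only finitely many ranges occur, which proves the claim.

For a separated cone, suppose $\Sigma(z)$ is singular. The projector onto its kernel is a nonzero element of $\mathcal J$ annihilating $z$, so $z$ is not separating. The non-separating vectors form a proper algebraic set, which is null.

$(2)\Leftrightarrow(3)$. A cone of the form (3) is clearly isotonic. Conversely, an isotonic polyhedral cone has property (E), so it is commutative. Let $E_1,\dots,E_s$ project onto its maximal common eigenspaces. Define $i\trianglelefteq j$ if $\theta_i\le\theta_j$ for every $\sum_h\theta_hE_h\in\mathcal C$. By maximality this is a partial order, and $\mathcal C$ is contained in the cone of (3).

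Consider the index sets $U$ with $\sum_{i\in U}E_i\in\mathcal C$. They include the empty set and the full set. They are closed under intersection and union, because commuting projectors $P,Q$ satisfy

$$PQ=[P+Q\ge2],\qquad P+Q-PQ=[P+Q\ge1]. \tag{A.7}$$

If $i\trianglelefteq j$ fails, an upper spectral projector provides such a set containing $i$ but not $j$. Intersections therefore give the sets $\{j:i\trianglelefteq j\}$, and unions give all upper sets. By (3.1), the corresponding projectors generate the cone of (3).

$(2)\Rightarrow(4)$. By linear independence, each $A_j$ spans an extreme ray. By (3.1), it is a positive multiple of a projector $P_j$. These projectors commute, as shown above. For $P=P_i$ and $Q=P_j$, the two matrices in (A.7) lie in $\mathcal C$ and have sum $P_i+P_j$. Uniqueness of the coefficients gives $P_iP_j=aP_i+bP_j$ with $a,b\ge0$.

If $a>0$, then $\mathscr L(P_i)\subseteq\mathscr L(P_iP_j)\subseteq\mathscr L(P_j)$. The case $b>0$ is symmetric. Otherwise $P_iP_j=0$.

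$(4)\Rightarrow(2)$. Write $A\in\mathcal C$ as $\sum_jc_jP_j$ with $c_j\ge0$, and put $\theta_i=\sum_{j:\,P_j\succeq P_i}c_j$. The $P_j$ commute. Those that fix a given common eigenvector form a nonempty chain, and if $P_i$ is its least member, the eigenvalue of $A$ on that vector is $\theta_i$.

Since $\theta_i$ can only grow down a chain, $[A\ge t]$ is the sum of the maximal members of $\{P_i:\theta_i\ge t\}$, which are mutually orthogonal. So it belongs to $\mathcal C$. ∎

#### Maximum likelihood estimators

*Proof of Theorem 3.* If $F'V=0$, the MLE criterion is $\ell_{ee'}$. If moreover $\mathcal C$ is isotonic, Lemma 1 shows that a singular NN-DOOLSE requires $e\in\mathscr L(V)$. This is a null event by (1.2). Theorem 1 gives sufficiency.

For necessity, assume the almost sure equality. After transforming $V$ and $\mathcal D$, we may suppose that $V'V=I_l$. Put $U=M_FV$ and $\Gamma=U'U=V'U$, so that $0\prec\Gamma\preceq I$. Write $e=Ua+w$ with $w\perp\mathscr L(F\;V)$. The MLE criterion becomes

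$$(n-l)\ln\nu_0+\frac{\|w\|^2}{\nu_0}+\ln\det(D+\nu_0I)+a'(D+\nu_0\Gamma^{-1})^{-1}a. \tag{A.8}$$

The least squares solution $(\nu_0(a,w),D(a,w))$ is continuous in $(a,w)$. Hence it minimizes (A.8) whenever $\nu_0(a,w)>0$.

*Step 1: the limit $w\to0$.* At $w=0$, the function (A.8) is unbounded below. Therefore $\nu_0(a,0)=0$. Write $D(a)=D(a,0)$, and note that $D(sa)=s^2D(a)$.

At a minimizer of (A.8), the two quadratic terms sum to $n$, by optimality along the ray. So $aa'\preceq n(D+\nu_0\Gamma^{-1})$ there. By continuity, $aa'\preceq nD(a)$. As $\mathcal D$ is polyhedral, $D(a)\succ0$ for almost every $a$.

Let $a$ be any point with $D(a)\succ0$. Approach $(a,0)$ through points where the equality of estimators holds, and compare $(\nu_0,D)$ with $(\nu_0,B)$ in (A.8), for fixed $B\in\mathcal D_{++}$. The first two terms cancel. In the limit, $D(a)$ minimizes $\ell_{aa'}$ on $\mathcal D_{++}$. In particular, $a'D(a)^{-1}a=l$.

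Conditions (2.2) for the residual $Uaa'U'-VD(a)V'$ also give

$$a'\Gamma a\le\operatorname{tr}D(a),\qquad\|D(a)\|^2=a'\Gamma D(a)\Gamma a. \tag{A.9}$$

*Step 2: $D(a)$ takes the value $I$.* Let $a_0$ maximize $\det D(a)$ on the ellipsoid $a'\Gamma a=l$. Then $D_0=D(a_0)\succ0$. For nearby $a$ on the ellipsoid, optimality of $D_0$ gives

$$\ln\det D_0+l\le\ln\det D(a)+a_0'D(a)^{-1}a_0.$$

Hence $a_0'D(a)^{-1}a_0\ge l=a'D(a)^{-1}a$, that is,

$$(a-a_0)'D(a)^{-1}(a+a_0)\le0.$$

Divide by $\|a-a_0\|$ and let $a\to a_0$ along each tangent direction. This shows that $D_0^{-1}a_0$ is a multiple of $\Gamma a_0$; for $l=1$ that is automatic. Multiplication by $a_0'$ shows that the factor is one. So (A.9) yields $\|D_0\|^2=l\le\operatorname{tr}D_0$. Therefore $\|D_0-I\|^2\le0$, and $D_0=I$.

*Step 3: orthogonality to the trend.* Every $D\in\mathcal D$ close to $I$ satisfies $D-\frac12I\in\mathcal D$. Indeed, $\mathcal D$ is defined by finitely many homogeneous linear inequalities. Those active at $I$ are unchanged by the subtraction, and the others are strict near $\frac12I$.

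So for all $a$ near $a_0$ in $\mathbb R^l$, (2.3) applies with $A=\frac12VV'$. Together with (A.9), it gives

$$a'\Gamma^2a=\operatorname{tr}D(a)\ge a'\Gamma a.$$

The positive semidefinite form $\Gamma-\Gamma^2$ thus vanishes on an open set. Hence $\Gamma=I$, which means $F'V=0$.

*Step 4: reduction to Theorem 2.* The MLE criterion is now $\ell_{ee'}$. For $y\in\mathbb R^n$, both $\Pi_{\mathcal C}(yy')$ and the restriction of $\ell_{yy'}$ to $\mathcal C_{++}$ depend only on $(V'y,\|M_Vy\|)$. By (1.2), this pair has a positive density on $\mathbb R^l\times(0,\infty)$, whether $y$ is standard Gaussian on $\mathbb R^n$ or on $\mathscr L(F)^\perp$. So $\mathcal C$ has property (E), and it is isotonic by Theorem 2. ∎

#### Disagreement in a non-orthogonal FDSLRM

*Proof of Theorem 4.* There are finitely many possible sets $\mathcal A$. Fix a nonempty one for which the hypotheses hold with positive probability. It suffices to derive the orthogonality relations for this set. After deleting the other columns of $V$, we may assume $\mathcal A=\{1,\dots,l\}$.

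Put $\Gamma=V'M_FV$, $q=V'e$ and $\rho=\|e\|^2$. Let $(G,n^*)=(V'V,n)$ for MLE and $(G,n^*)=(\Gamma,n-k)$ for REMLE. All estimated components are positive on our event, so they satisfy the normal equations

$$n^*\nu_0+\operatorname{tr}(GD)=\rho,\qquad(\nu_0G+GDG)_{jj}=q_j^2\quad(j=1,\dots,l). \tag{A.10}$$

The coefficient matrix is the Gram matrix of linearly independent generators. Hence (A.10) defines a polynomial map $\nu(\rho,q)$ on all of $\mathbb R^{l+1}$, invariant under sign changes of the $q_j$.

The likelihood equations for $\nu_1,\dots,\nu_l$ are

$$\big[(\nu_0I+\Gamma D)^{-1}q\big]_j^2=\big[(\nu_0I+GD)^{-1}G\big]_{jj}. \tag{A.11}$$

Since $n-k>l$, the vector $(\rho,q)$ has a density on $\mathbb R^{l+1}$. So (A.11), with $\nu=\nu(\rho,q)$, holds on a set of positive Lebesgue measure. It is therefore an identity of rational functions.

Take a point at which all components of $\nu$ are positive. Then all $q_i\ne0$ by (A.10). Put $N=(\nu_0I+\Gamma D)^{-1}$. By (A.11), the value $\big(\sum_iN_{ji}\epsilon_iq_i\big)^2$ does not depend on the signs $\epsilon_i=\pm1$. Hence $N_{ji}N_{jh}=0$ for $i\ne h$.

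The invertible matrix $N$ thus has exactly one nonzero entry in each row and column, and so has $N^{-1}=\nu_0I+\Gamma D$. The diagonal of $N^{-1}$ is positive, so $N^{-1}$ is diagonal. As $D\succ0$, the matrix $\Gamma$ is diagonal. This proves the first conclusion for both estimators.

In the MLE case, (A.10) and (A.11) now give

$$\frac{(\nu_0G+GDG)_{jj}}{(\nu_0+\Gamma_{jj}\nu_j)^2}=\big[(\nu_0I+GD)^{-1}G\big]_{jj}.$$

This holds for every positive $\nu$, since each arises from a real $(\rho,q)$ through (A.10). Letting $\nu_i\to0$ for $i\ne0,j$ gives

$$\frac{G_{jj}(\nu_0+G_{jj}\nu_j)}{(\nu_0+\Gamma_{jj}\nu_j)^2}=\frac{G_{jj}}{\nu_0+G_{jj}\nu_j}.$$

Hence $G_{jj}=\Gamma_{jj}$. This says that $\|v_j\|=\|M_Fv_j\|$, that is, $F'v_j=0$. ∎

*Remark 4.* For a single unrestricted covariance matrix of random effects, explicit constrained likelihood estimates obtained by truncating eigenvalues are classical; see Anderson, Anderson and Olkin [1]. The second example of Section 5.1 is closely related to those results.
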